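\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsfonts,amsthm}
\usepackage{natbib}

\def\bm{\mathbf}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{lemma}{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{proposition}{Proposition}

\title{On the Asymptotic Normality of the Graph Cut Objective in Network A/B Testing: A Proof by Flipping Two Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rerandomization for network A/B testing accepts a design when its graph cut objective passes a threshold. \citet{zhang} sets this threshold by a central limit theorem, deduced from a Berry--Esseen theorem for quadratic forms. This paper gives a short, self-contained proof of the central limit theorem. It rests on one exact identity, obtained by flipping two signs of the design, and the only moment it computes is the variance of a linear form.
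\end{abstract}

\section{Introduction}

When the participants in an online experiment belong to a social network, the precision of the estimated treatment effect depends on how many connections run between the two treatment groups. An experimenter can control this number by drawing designs repeatedly until one is acceptable \citep{morgan}. Choosing the acceptance rule requires the distribution of the number of such connections. This section describes the objective and then reviews the known proofs of its asymptotic normality.

\subsection{Graph Cut Objectives in Network A/B Testing}

Let $W=\{w_{ij}\}$ be the adjacency matrix of a simple undirected graph on $n$ users, with degrees $d_1,\ldots,d_n$ and minimum degree $d_{\min}$. A design is a vector $\bm x\in\{-1,1\}^n$, and its graph cut objective is $\bm x^\top W\bm x$. Network correlated responses call for a low value of this objective, whereas network interference calls for a value near zero. The main result of \citet[Proposition 3]{zhang}, which supplies the thresholds in both scenarios, is that the objective is asymptotically normal when users are paired by degree. This is the result we prove.

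\subsection{Normal Approximation of Quadratic Forms}

The substance of the result is a limit theorem for
\begin{equation}\label{eq:Q}
Q=\sum_{j<k}a_{jk}z_jz_k,\qquad \sum_{j<k}a_{jk}^2=1,
\end{equation}
where $z_1,\ldots,z_m$ are independent uniform signs and $A=\{a_{jk}\}$ is real symmetric with zero diagonal. The assumption is that the spectral norm $\|A\|$, the largest absolute value of an eigenvalue, tends to zero. For this step, \citet{zhang} cites the Berry--Esseen theorem of \citet{gotze}. The limit also follows from the martingale argument of \citet{dejong}. The shortest proofs we know take one of two routes.

\paragraph{Route I: Gaussian Replacement.} Replace the signs one at a time by Gaussian variables, and bound the errors by third or fourth moments of linear forms \citep{rotar,mossel}. Then diagonalize $A$, use rotation invariance, and prove a second limit theorem for a weighted sum of chi-square variables.

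\paragraph{Route II: Stein's Method.} Change one coordinate at a time to obtain
$\E[Qf(Q)]\approx \frac12\E[\|A\bm z\|^2f'(Q)]$.
Bound the error by third or fourth moments of the $(A\bm z)_j$. Then prove that the random factor $\|A\bm z\|^2$ concentrates, by bounding its variance in terms of $\mathrm{trace}(A^4)$. \citet[Proposition 3.1]{chatterjee} carries this out for random signs; for variants, see \citet{npr}, \citet{chen} and \citet{shao}.

\medskip
Route II is the closest to our argument. The difference is that we change two coordinates at a time. The place of the random factor $\frac12\|A\bm z\|^2$ is then taken by $\sum_{j<k}(a_{jk}z_jz_k)^2$, which is identically one, so the concentration step disappears. The Taylor expansion is made in the single terms $a_{jk}z_jz_k$, whose absolute values are deterministic, so the higher moment estimates disappear too. What is left is a quadratic form in $A$, which the spectral norm bounds directly.

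Several ingredients are borrowed. Proving normality through a differential equation for the characteristic function is the version of Stein's method due to \citet{tikhomirov}. Flipping a sign inside an expectation is discrete integration by parts, as in \citet{npr}. Second differences appear in \citet{krokowski}, where they are used to bound the error terms of Route II, and repeated integration by parts is used for Gaussian variables by \citet{np}. We have not found the identity \eqref{eq:key} below, or the resulting proof, in the literature.

\section{The Random Design Algorithm}

We use Algorithm 1 of \citet{zhang}, written in the paired form on which the proofs there are based. Let $m=\lfloor n/2\rfloor$.

\begin{alg}\label{alg:rand}
Given $W$, draw $\bm x$ in three steps.
\begin{itemize}
\item[\bf Step 1:] Rank the users by increasing degree, breaking ties at random.
\item[\bf Step 2:] If $n$ is odd, set aside the first user $v$, who has degree $d_{\min}$. Split the rest of the list into consecutive pairs $(p_1,q_1),\ldots,(p_m,q_m)$.
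\item[\bf Step 3:] Independently of the ranking, draw independent uniform signs $z_0,z_1,\ldots,z_m$. Put $x_{p_j}=z_j$ and $x_{q_j}=-z_j$ for $1\le j\le m$. If $n$ is odd, put $x_v=z_0$.
\end{itemize}
\end{alg}

The connections between pairs are summarized by the symmetric $m\times m$ matrix $W_0$ with entries
\begin{equation}\label{eq:W0}
w_{0,jk}=w_{p_jp_k}-w_{p_jq_k}-w_{q_jp_k}+w_{q_jq_k}.
\end{equation}
This is the matrix that \citet{zhang} defines by Kronecker products. Let $\tilde W_0$ be $W_0$ with its diagonal set to zero.

\section{Asymptotic Results on the Graph Cut Objective}

Put $S=\sum_{j\ne k}w_{0,jk}^2$. For $S>0$, the standardized objective is
\[
T=\frac{\bm x^\top W\bm x-\mathrm{trace}(W_0)}{2\sqrt{\sum_{j<k}w_{0,jk}^2}}
=\frac{\bm x^\top W\bm x-\mathrm{trace}(W_0)}{\sqrt{2S}}.
\]
The following is Proposition 3 of \citet{zhang}, with an explicit error bound added. The complete proof is in the Appendix.

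\begin{proposition}\label{prop:main}
Let $\bm x$ be drawn by Algorithm \ref{alg:rand}. Conditionally on any ranking with $S>0$, and for every real $t$,
\begin{equation}\label{eq:bound}
\left|\E e^{\ii tT}-e^{-t^2/2}\right|\le \sqrt2\,|t|^3\,\frac{\|\tilde W_0\|}{\sqrt S}+t^2\,\frac{d_{\min}}{S},
\end{equation}
and the last term can be omitted if $n$ is even. Consequently, $T\to N(0,1)$ in distribution along any sequence of networks and rankings such that
\begin{equation}\label{eq:cond}
\frac{d_{\min}}{S}\to0\quad\text{and}\quad\frac{\|\tilde W_0\|}{\sqrt S}\to0.
\end{equation}
The same limit holds without conditioning if \eqref{eq:cond} holds in probability over the ranking.
\end{proposition}

\citet{zhang} writes $\lambda_{\max}(\tilde W_0)$ in the second condition and calls it the maximum eigenvalue. It must be read as the maximum in absolute value, as in the theorem of \citet{gotze} from which the condition comes. Example II shows that the statement is false for the largest signed eigenvalue.

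Since the normal distribution function is continuous, the convergence is uniform over intervals. Both acceptance events, $\bm x^\top W\bm x\le c$ and $|\bm x^\top W\bm x|\le c$, restrict $T$ to an interval. Thresholds set at the $\alpha$-quantiles of the approximating normal and folded normal distributions therefore have acceptance probabilities tending to $\alpha$.

\section{Examples}

\subsection{Example I: Networks with Small Degrees}

Let $d_{\max}$ be the maximum degree. By \eqref{eq:W0}, the absolute entries in row $j$ of $W_0$ sum to at most $d_{p_j}+d_{q_j}$, so $\|\tilde W_0\|\le2d_{\max}$. Also, $S$ is an integer, so $d_{\min}/S\le d_{\max}/\sqrt S$ when $S>0$. Both conditions in \eqref{eq:cond} thus hold if $d_{\max}^2/S\to0$.

\subsection{Example II: Networks with a Large Negative Eigenvalue}

Let $\ell\ge3$ be odd, and take $4\ell$ users $g_j,g_j',h_j,h_j'$, $1\le j\le\ell$. Connect $g_j$ to $g_k'$ for all $j,k$. Connect each of $g_j,g_j'$ to each of $h_k,h_k'$ whenever $k\le j$. Then $g_j,g_j'$ have the odd degree $\ell+2j$, and $h_k,h_k'$ have the even degree $2(\ell-k+1)$. Each degree occurs exactly twice, so Algorithm \ref{alg:rand} always forms the pairs $\{g_j,g_j'\}$ and $\{h_k,h_k'\}$.

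Up to the order and orientation of the pairs, $W_0$ consists of an $\ell\times\ell$ diagonal block with all entries $-2$, and zeros elsewhere. Hence $S=4\ell(\ell-1)$, while $d_{\min}$ and the largest signed eigenvalue of $\tilde W_0$ both equal $2$. The signed version of \eqref{eq:cond} therefore holds as $\ell\to\infty$. However, $\bm x^\top W\bm x=-2(\sum_jx_{g_j})^2\le0$ and $\mathrm{trace}(W_0)=-2\ell$. Every design thus has $T\le\sqrt{\ell/(2\ell-2)}<1$, which rules out a standard normal limit.

\section{Conclusion}

The asymptotic normality of the graph cut objective follows from the invariance of the design under sign flips and one second moment. Beyond elementary calculus and linear algebra, the proof uses only L\'evy's continuity theorem. It does not give the sharp Kolmogorov rate of \citet{gotze}, which is not part of the statement in \citet{zhang}.

\appendix
\section*{Appendix: Proofs}

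\subsection*{Proof of Proposition \ref{prop:main}}

We begin with the quadratic form in \eqref{eq:Q}.

\begin{lemma}\label{lem}
For every real $t$, we have $|\E e^{\ii tQ}-e^{-t^2/2}|\le\|A\|\,|t|^3$.
\end{lemma}

\begin{proof}
Write $X_{jk}=a_{jk}z_jz_k$, $F=e^{\ii tQ}$ and $\varphi(t)=\E F$. Let $F_j$ be the value of $F$ after flipping $z_j$, and for $j\ne k$ let $F_{jk}$ be its value after flipping both $z_j$ and $z_k$. The single flip subtracts $2z_j(A\bm z)_j$ from $Q$. Each of the two single flips subtracts $2X_{jk}$ from the term $X_{jk}$, whereas the double flip leaves that term unchanged. On all other terms their effects add, so $F_jF_k/F=F_{jk}e^{-4\ii tX_{jk}}$. With $u_j=z_j(1-F_j/F)$, it follows that
\[
Fu_ju_k=z_jz_k\left(F-F_j-F_k+F_{jk}e^{-4\ii tX_{jk}}\right).
\]
Take expectations and undo the flips in each term, which preserves the distribution of $\bm z$. A single flip negates $z_jz_k$, and the double flip fixes $z_jz_k$ and $X_{jk}$. This gives
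\begin{equation}\label{eq:key}
\E[Fu_ju_k]=\E\left[Fz_jz_k\left(3+e^{-4\ii tX_{jk}}\right)\right].
\end{equation}

Multiply by $a_{jk}$ and sum over $j<k$. Since $|e^{-\ii y}-1+\ii y|\le y^2/2$ for real $y$, $\sum_{j<k}X_{jk}^2=1$ and $|a_{jk}|\le\|A\|$, we obtain
\begin{equation}\label{eq:sum}
\tfrac12\E[F\,\bm u^\top A\bm u]=\E[F(4Q-4\ii t+R)],\qquad
|R|\le8t^2\sum_{j<k}|a_{jk}|^3\le8t^2\|A\|.
\end{equation}
Because $|F|=1$ and $|u_j|\le2|t|\,|(A\bm z)_j|$, the left side has modulus at most
\[
\tfrac12\|A\|\,\E\sum_j|u_j|^2\le2t^2\|A\|\sum_{j,k}a_{jk}^2=4t^2\|A\|.
\]
Hence \eqref{eq:sum} yields $|\varphi'(t)+t\varphi(t)|=|\E[F(Q-\ii t)]|\le3t^2\|A\|$. As $\varphi(0)=1$,
\[
\left|\varphi(t)-e^{-t^2/2}\right|
=\left|\int_0^te^{(s^2-t^2)/2}\{\varphi'(s)+s\varphi(s)\}\,ds\right|\le\|A\|\,|t|^3.\qedhere
\]
\end{proof}

To prove the proposition, fix the ranking and take $A=\sqrt{2/S}\,\tilde W_0$, which satisfies the normalization in \eqref{eq:Q}. Write $\bm z=(z_1,\ldots,z_m)^\top$. If $n$ is even, then $\bm x^\top W\bm x=\bm z^\top W_0\bm z$ by \eqref{eq:W0}. Thus $T=Q$, and Lemma \ref{lem} gives \eqref{eq:bound} without its last term.

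If $n$ is odd, the connections of the unpaired user add one term:
\[
T=Q+z_0L,\qquad L=\sqrt{2/S}\,\sum_{k=1}^m(w_{vp_k}-w_{vq_k})z_k.
\]
Since $(w_{vp_k}-w_{vq_k})^2\le w_{vp_k}+w_{vq_k}$, we have $\E L^2\le2d_{\min}/S$. Averaging over $z_0$ gives
\[
\left|\E e^{\ii tT}-\E e^{\ii tQ}\right|=\left|\E\left[e^{\ii tQ}\{\cos(tL)-1\}\right]\right|\le\frac{t^2}{2}\E L^2\le t^2\frac{d_{\min}}{S},
\]
and \eqref{eq:bound} again follows from Lemma \ref{lem}.

Under \eqref{eq:cond}, the bound \eqref{eq:bound} shows that $\E e^{\ii tT}\to e^{-t^2/2}$ for every $t$, so $T\to N(0,1)$ by L\'evy's continuity theorem. Finally, suppose that \eqref{eq:cond} holds in probability, where the ratios are taken to be infinite and $T=0$ when $S=0$. The left side of \eqref{eq:bound} is at most $2$ and tends to zero in probability, so its average over the ranking tends to zero. This gives the unconditional limit. \qed

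\begin{thebibliography}{99}

\bibitem[Chatterjee(2008)]{chatterjee}
Chatterjee, S. (2008). A new method of normal approximation. \emph{Annals of Probability}, 36, 1584--1610.

\bibitem[Chen and R\"ollin(2010)]{chen}
Chen, L. H. Y. and R\"ollin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

\bibitem[de Jong(1987)]{dejong}
de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probability Theory and Related Fields}, 75, 261--277.

\bibitem[G\"otze and Tikhomirov(1999)]{gotze}
G\"otze, F. and Tikhomirov, A. N. (1999). Asymptotic distribution of quadratic forms. \emph{Annals of Probability}, 27, 1072--1098.

\bibitem[Krokowski et al.(2017)]{krokowski}
Krokowski, K., Reichenbachs, A. and Th\"ale, C. (2017). Discrete Malliavin--Stein method: Berry--Esseen bounds for random graphs and percolation. \emph{Annals of Probability}, 45, 1071--1109.

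\bibitem[Morgan and Rubin(2012)]{morgan}
Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Annals of Statistics}, 40, 1263--1282.

\bibitem[Mossel et al.(2010)]{mossel}
Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics}, 171, 295--341.

\bibitem[Nourdin and Peccati(2010)]{np}
Nourdin, I. and Peccati, G. (2010). Cumulants on the Wiener space. \emph{Journal of Functional Analysis}, 258, 3775--3791.

\bibitem[Nourdin et al.(2010)]{npr}
Nourdin, I., Peccati, G. and Reinert, G. (2010). Stein's method and stochastic analysis of Rademacher functionals. \emph{Electronic Journal of Probability}, 15, 1703--1742.

\bibitem[Rotar'(1973)]{rotar}
Rotar', V. I. (1973). Some limit theorems for polynomials of second degree. \emph{Theory of Probability and Its Applications}, 18, 499--507.

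\bibitem[Shao and Zhang(2019)]{shao}
Shao, Q.-M. and Zhang, Z.-S. (2019). Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Annals of Probability}, 47, 61--108.

\bibitem[Tikhomirov(1980)]{tikhomirov}
Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications}, 25, 790--809.

\bibitem[Zhang(2023)]{zhang}
Zhang, Q. (2023). On the asymptotics of graph cut objectives for experimental designs of network A/B testing. arXiv:2309.08797.

\end{thebibliography}

\end{document}
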